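# Uniform backward error analysis of neural networks in floating-point arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backward error analysis shows that the output of a neural network computed in floating-point arithmetic is the exact output of a network with slightly different weights. These weights change with the input, however, whereas a network is used on many inputs. This work asks for how many inputs a *single* nearby network accounts for all the rounding errors. We consider fixed weights, a bounded number of outputs, and a smooth, nondegenerate last hidden layer of bounded norm and size about $n\times n$, whose inputs are independent, bounded Lipschitz images of Gaussian vectors. We prove that, with high probability, all sufficiently small errors on $m\le cn^2$ inputs are reproduced exactly by one perturbation of this layer, which is small both componentwise and in norm. We then consider smooth, well scaled networks of bounded depth with $N\asymp n^2$ weights, evaluated with mean independent rounding errors, wide accumulators and a small enough unit roundoff $u$. Their uniform backward error has the exact order $u\sqrt{m/N}$ for $n\log n\le m\le cN$, and the lower bound holds for every algorithm that returns floating-point numbers. For $m>N$, analytic activations and inputs with a density, almost surely no nonconstant network of the same architecture reproduces the outputs. Random tanh networks with Xavier scaling and uniform inputs satisfy our assumptions on the network with high probability.

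*Keywords:* floating-point arithmetic; backward error; artificial neural networks; probabilistic error analysis; concentration of measure; interpolation.

## 1. Introduction

Neural networks are analysed as functions on the real numbers, but they are executed in finite and increasingly low precision. Backward error analysis is the classical way of relating the two. If the computed results are the exact results of a network with nearby weights, then rounding does no more harm than a small uncertainty on these weights.

Beuzeville, Buttari, Gratton and Mary [1] carried out this analysis for feed-forward networks. For layers of width $n$ and unit roundoff $u$, they obtained componentwise bounds of order $nu$ in the worst case and $\sqrt n\,u$ under a probabilistic model, with a further term for the activation functions. Forward error analyses have followed for mixed precision inference [10], transformers [8] and stochastic rounding [2]. These results concern one evaluation at a time. In particular, the perturbed weights of [1] depend on the input, so that $m$ evaluations are explained by $m$ different networks. An uncertainty on the weights, in contrast, is shared by all inputs. To say that a test score was obtained by a nearby network, one needs the same network for the whole test set.

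A layer by layer argument cannot provide it. Already for a matrix product $AX$, each column has its own backward error [12, sect. 3.5]. The rows of $(A+\Delta A)X$ lie in the row space of $X$, so when $X$ has more than $n$ columns there is in general no common $\Delta A$ at all.

The objective of this work is to determine when a common perturbation exists and how large it must be. We call its smallest componentwise relative size the *uniform backward error* $\eta_m$. We find that the nonlinearity raises the number of inputs that can be explained from the width $n$ to the order of the number of weights $N$.

Our first contribution, Theorem 1, concerns a network with fixed weights and boundedly many outputs. Its last hidden layer must be smooth, nondegenerate, of bounded norm and of size about $n\times n$, and must receive independent, concentrated inputs (Model 1). With high probability, all small enough errors $r_1,\dots,r_m$ on $m\le cn^2$ inputs are then reproduced exactly by one relative perturbation of this layer of size
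$$C\max\Big\{\frac1n\Big(\sum_k\|r_k\|^2\Big)^{1/2},\ \frac1{\sqrt n}\max_k\|r_k\|\Big\}.$$
This is not a first order statement. Up to a common offset of the outputs, it holds for perturbations as large as a constant independent of $n$.

Our second contribution is the square-root law
$$\eta_m\asymp u\sqrt{m/N},\qquad n\log n\le m\le cN. \tag{1.1}$$
It requires in addition a smooth, well scaled network of bounded depth (Model 2) and a small enough $u$, namely $nu\le1$ if the layers have mean zero. The upper bound is attained with mean independent rounding errors and wide accumulators. The lower bound applies to every algorithm. The range of $m$ is optimal up to a constant: for analytic activations and inputs with a density, $\eta_m$ is almost surely infinite when $m>N$, unless all the computed outputs coincide.

The results closest to Theorem 1 come from the study of memorization. Montanari and Zhong [15], for two layers, and Bombari, Amani and Mondelli [3], for deep smooth networks, bound from below the smallest singular value of the Jacobian with respect to the weights. They allow more general widths than we do, but they need random weights and lose logarithmic factors. In our notation, [3] assumes $m\log^8m=o(n^2)$. A singular value bound also gives neither componentwise control nor a neighbourhood of constant size in which the nonlinear equations can be solved. Constructions such as those of Bubeck et al. [6] choose the weights freely instead of staying near a given network. The scale $\sqrt{m/N}$ also appears in the law of robustness of Bubeck and Sellke [7], which is a lower bound for fitting noisy labels.

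From [3] we borrow the focus on the last hidden layer and the centring of both factors of its Jacobian. Our use of concentration and nets follows Milman's proof of Dvoretzky's theorem [13]. Our splitting of vectors by magnitude is in the spirit of Rudelson [17], who proved $\ell_1$ lower bounds for row products of matrices with independent entries.

Section 2 collects probabilistic tools, and section 3 defines the uniform backward error and our models. Section 4 proves Theorem 1. Section 5 derives the upper and lower rounding error bounds, and section 6 applies them to random networks. Section 7 discusses what remains open.

## 2. Background on probabilistic tools

### 2.1. *Notation*

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\circ$ for the entrywise product. Absolute values and inequalities between matrices are componentwise, and $\succeq$ is the semidefinite order.

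For a random quantity $X$ we put $\bar X=\mathbb EX$ and $\widetilde X=X-\mathbb EX$. The subgaussian norm $\|X\|_{\psi_2}$ is equivalent to $\sup_{s\ge2}s^{-1/2}\|X\|_{L^s}$. Independent centred variables satisfy $\|\sum X_k\|_{\psi_2}^2\le C\sum\|X_k\|_{\psi_2}^2$ [19].

In this section $C$ is an absolute constant. Afterwards, $c$ and $C$ are positive constants that depend only on the parameter $\Lambda$ of our models and may change from line to line. Numbered constants keep their value.

### 2.2. *Concentration inequalities*

Throughout, $\xi$ is a standard Gaussian vector of any finite dimension, and $\Phi$ is the standard normal distribution function. The following facts can be found in [5, 16].

**Lemma 1** (Gaussian inequalities) *Let $F$ be a real $L$-Lipschitz function of $\xi$ and let $t\ge0$.*

(a) $\Pr(\pm\widetilde F\ge t)\le e^{-t^2/2L^2}$.

(b) $\operatorname{Var}F\le\mathbb E\|\nabla F\|^2$, *and* $\|\widetilde F\|_{L^s}\le C\sqrt s\,\big\|\,\|\nabla F\|\,\big\|_{L^s}$ *for $s\ge2$.*

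(c) *If $0$ is a median of $F$, then* $\Pr(F\le t)\ge\Phi(t/L)$.

**Lemma 2** (Nets and chaining)

(a) *For $0<t\le1$, every subset of the unit ball of a $D$-dimensional normed space contains a $t$-net of at most $(3/t)^D$ points.*

(b) *Let $\mathcal B$ be a random bilinear form on two normed spaces of total dimension at most $D$. Suppose that its value at each pair of points of the unit balls is a centred $L$-Lipschitz function of $\xi$. Then $\|\mathcal B\|\le CL\sqrt D$ with probability at least $1-e^{-D}$.*

(c) *Let $(Z_s)$ be a centred continuous process with $\|Z_s-Z_{s'}\|_{\psi_2}\le d(s,s')$, on a metric space of diameter at most $d_0$ with covering numbers $\mathcal N(t)$. With probability at least $1-2e^{-\lambda^2}$,*
$$\sup_{s,s'}|Z_s-Z_{s'}|\le C\int_0^{d_0}\sqrt{\log\mathcal N(t)}\,dt+C\lambda d_0 .$$

Parts (a) and (c) are in [19, Chaps. 4 and 8]. Part (b) follows from Lemma 1(a) and a union bound, because $\|\mathcal B\|$ is at most twice the maximum of $|\mathcal B|$ over two $1/4$-nets.

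The last tool combines symmetrization, contraction and the bounded differences inequality [14, Theorem 3.3 and Lemma 5.7].

**Lemma 3** (Uniform deviation) *Let $x,x_1,\dots,x_m$ be independent and identically distributed, and let $s_1,\dots,s_m$ be independent random signs. Let $\mathcal F$ be a class of real functions and let $\ell:\mathbb R\to[0,u]$ be $1$-Lipschitz. With probability at least $1-e^{-2mt^2}$, every $F\in\mathcal F$ satisfies*
$$\frac1m\sum_k\ell(F(x_k))\ge\mathbb E\,\ell(F(x))-\frac2m\,\mathbb E\sup_{F'\in\mathcal F}\sum_ks_kF'(x_k)-tu .$$

## 3. Uniform backward error for artificial neural networks

### 3.1. *Neural network expression*

A network with $p\ge2$ layers and weight matrices $A_l\in\mathbb R^{n_l\times n_{l-1}}$ computes
$$y_0=x,\qquad y_l=\phi_l(A_ly_{l-1}),\qquad f_A(x)=y_p\in\mathbb R^q .$$
The activations act entrywise and $\phi_p$ is the identity, so the outputs are the logits. The number of weights is $N=\sum_ln_ln_{l-1}$. For the last hidden layer we use the notation
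$$h=y_{p-2},\qquad W=A_{p-1},\qquad \phi=\phi_{p-1},\qquad g=\phi'(Wh),$$
and we call $a_i\in\mathbb R^q$ the columns of $A_p$. Thus $f_A(x)=A_p\phi(Wh)$.

### 3.2. *Backward error expression*

Let $\widehat f_1,\dots,\widehat f_m$ be the outputs computed for the inputs $x_1,\dots,x_m$. Their uniform backward error is
$$\eta_m=\inf\big\{\varepsilon:\ \exists\,\Delta A,\ \ f_{A+\Delta A}(x_k)=\widehat f_k\ \ \forall k,\quad |\Delta A_l|\le\varepsilon|A_l|\ \ \forall l\big\},$$
with $\inf\emptyset=\infty$. The theorems of [1] concern the case $m=1$.

Some assumption on the inputs is unavoidable. Under stochastic rounding, for instance, a repeated input may receive two different outputs, and then $\eta_2=\infty$. We take $x_1,\dots,x_m$ to be independent copies of a random input $x$. The weights are fixed. They may have been trained on other data.

### 3.3. *Models of network and data*

Let $\Lambda\ge1$ be a constant and let $n$ be an integer.

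**Model 1** (Nondegenerate last hidden layer) *Both dimensions of $W$ are at most $n$, $q\le\Lambda$, and the following hold.*

(i) *The input is a function of $\xi$. The vector $h$ is a $\Lambda$-Lipschitz function of $\xi$, and $\|h\|\le\Lambda\sqrt n$.*

(ii) *$\|W\|\le\Lambda$, and $\phi\in C^3$ with $|\phi'|,|\phi''|,|\phi'''|\le\Lambda$.*

(iii) *With $I=\{i:\|a_i\|\le\Lambda/\sqrt n\}$ and $\omega_{ij}=\mathbf 1_{i\in I}\min(1,\sqrt n|W_{ij}|)$,*
$$\frac1n\sum_{i,j}\omega_{ij}\operatorname{Var}(g_i)\operatorname{Var}(h_j)\,a_ia_i^T\succeq\Lambda^{-1}\,\mathrm{Id}_q. \tag{3.1}$$

The earlier layers enter only through (i), so they may contain ReLU activations, convolutions or pooling. Condition (ii) covers tanh, softplus and GELU.

For $q=1$, condition (iii) asks that a fixed proportion of the weights have the usual size and join a nonconstant feature to a neuron that works nonlinearly and contributes to the output. It implies $\sum\omega_{ij}\ge cn^2$. Hence $W$ has at least $cn^2$ nonzero entries, $\|W\|_F^2\ge cn$, and $\|W\|\ge c$.

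Theorem 1 needs only Model 1. To follow errors through all the layers we use a second model.

**Model 2** (Well scaled smooth network) *We have $p,q\le\Lambda$, all widths are at most $n$, and $\|A_l\|\le\Lambda$ for all $l$. For $l<p$, $\phi_l\in C^2$ and $|\phi_l|,|\phi_l'|,|\phi_l''|\le\Lambda$. The input is a $\Lambda$-Lipschitz function of $\xi$ with entries in $[-\Lambda,\Lambda]$. Finally, $\|\mathbb Ef_A(x)\|\le\Lambda$, and the first output has variance at least $1/\Lambda$.*

Under this model we put $\mu=1+\max_{0\le l<p}\|\mathbb Ey_l\|^2$. We always have $\mu\le Cn$, and $\mu=1$ for odd activations and symmetric inputs.

### 3.4. *Models of arithmetic*

Let $\mathbb F$ be a binary floating-point system with unit roundoff $u\le1$. Distinct $s,t\in\mathbb F$ satisfy
$$|s-t|\ge u\max(|s|,|t|). \tag{3.2}$$
Our lower bounds assume only that the computed outputs lie in $\mathbb F^q$. Our upper bounds use the following models, which as usual exclude underflow and overflow.

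**Model 3** (Deterministic rounding errors) *The computed output is $\widehat y_p\in\mathbb F^q$, where*
$$\check y_0=x,\qquad\check y_l=\phi_l\big((A_l+E_l)\widehat y_{l-1}\big),\qquad\widehat y_l=(1+\delta_l)\circ\check y_l,$$
*with $|E_l|\le\gamma|A_l|$ and $|\delta_l|\le\Lambda u$. Both $E_l$ and $\delta_l$ may depend on the input.*

This is essentially the model of [10], with the rounding of the input added. If the inner products are accumulated with unit roundoff $u'<1/n$, one can take $\gamma=nu'/(1-nu')$ [12]. By *wide accumulators* we mean that $n\gamma\le u$.

**Model 4** (Mean independent rounding errors) *In Model 3, each entry of $\delta_l$ has mean zero given $\check y_l$ and the preceding entries of $\delta_l$. The evaluations of different inputs are independent.*

Model 4 holds when the entries of $\check y_l$ are stochastically rounded [9].

## 4. Absorbing the errors of many inputs in one layer

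The goal of this section is to turn arbitrary output errors into a single perturbation of $W$. Section 4.1 puts the linearized problem in dual form. Section 4.2 treats one dual vector and section 4.3 treats all of them at once. Section 4.4 bounds the nonlinear remainder, and section 4.5 concludes by a fixed point argument.

We assume Model 1 and $m\le n^2$. Padding with zeros makes $W$ an $n\times n$ matrix. We also assume that $n$ exceeds a large constant, since Theorem 1 is otherwise vacuous.

### 4.1. *Linearized problem*

Only the rows of $W$ indexed by $I$ will be perturbed. Let $U$ be $A_p$ with the columns outside $I$ set to zero. Such a perturbation $B$ changes the output by $L_B(h)+R_B(h)$, where
$$L_B(h)=U(g\circ Bh),\qquad R_B(h)=U\big(\phi(Wh+Bh)-\phi(Wh)-g\circ Bh\big).$$
We use these formulas as definitions for all $B\in\mathbb R^{n\times n}$.

A superscript $(k)$ refers to the input $x_k$. Quantities that depend on all the inputs are functions of the Gaussian vector $\Xi=(\xi^{(1)},\dots,\xi^{(m)})$. Put
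$$JB=\big(L_B(h^{(k)})\big)_{k\le m},\qquad R(B)=\big(R_B(h^{(k)})\big)_{k\le m}.$$

We measure $r=(r_1,\dots,r_m)\in(\mathbb R^q)^m$ in the norm
$$\|r\|_\diamond=\max\Big\{\frac{\|r\|}n,\ \frac{\max_k\|r_k\|}{\sqrt n}\Big\}.$$
Its dual norm is
$$\|v\|_*=\max\Big\{n\sum_k\sigma_k\|v_k\|:\ \sum_k\sigma_k^2\le1,\ \ 0\le\sigma_k\le n^{-1/2}\Big\}. \tag{4.1}$$
This norm does not increase when some blocks $v_k$ are set to zero.

Perturbations will be taken in multiples of the compact, convex, symmetric set
$$K=\big\{B:\ |B_{ij}|\le\omega_{ij}/\sqrt n,\ \ \nu(B)\le1\big\},\qquad\nu(B)=\max\big\{\|B\|,\ n^{-1/4}\|B\bar h\|_4\big\}.$$
Every $B\in K$ satisfies $|B|\le|W|$. The constraint on $\nu$ is what will control the remainder.

Define the seminorm $\|M\|_K=\max_{B\in K}\langle M,B\rangle$. The support function of $J(K)$ is $v\mapsto\|J^Tv\|_K$, where
$$J^Tv=\sum_k\big(U^Tv_k\circ g^{(k)}\big)h^{(k)T}.$$
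We want to bound it from below by $c\|v\|_*$. We write $M_v=J^Tv-\mathbb EJ^Tv$.

**Lemma 4** (Elementary bounds) *The vector $L_B(h)$ is a $C\|B\|$-Lipschitz function of $\xi$, and*
$$\|L_B(h)\|\le C\sqrt n\|B\|,\qquad\|R_B(h)\|\le C\sqrt n\|B\|^2. \tag{4.2}$$
*If $\|B\|,\|B'\|\le1$, then $R_B(h)-R_{B'}(h)$ is $C\|B-B'\|$-Lipschitz. Moreover, with probability at least $1-e^{-n^2}$,*
$$\|M_v\|_K\le C_0\|v\|_*\quad\text{for all }v. \tag{4.3}$$

*Proof* Let $\theta\in\mathbb R^q$ be a unit vector and let $a=U^T\theta$, so that $\|a\|_\infty\le\Lambda/\sqrt n$ and $\|a\|\le\Lambda$. We work on the convex set $\|h\|\le\Lambda\sqrt n$. The bounds (4.2) follow from $|\theta^TL_B|\le\Lambda\|a\|\|Bh\|$ and $|\theta^TR_B|\le\Lambda\|a\|_\infty\|Bh\|^2$.

The gradient of $\theta^TL_B$ with respect to $h$ is
$$B^T(a\circ g)+W^T\big(a\circ\phi''(Wh)\circ Bh\big),$$
which has norm at most $C\|B\|$. The gradient of $a^T\phi((W+B)h)$ is $(W+B)^T\big(a\circ\phi'((W+B)h)\big)$. When $B$ is replaced by $B'$, it changes by at most
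$$C\|B-B'\|+C\|a\|_\infty\|(B-B')h\|\le C\|B-B'\|.$$
This proves both Lipschitz bounds.

Now apply Lemma 2(b) to the form $\langle v,\widetilde JB\rangle$, with the Euclidean and spectral norms. With the stated probability, $\|\widetilde JB\|\le Cn\|B\|$ for all $B$. With (4.2) this gives $\|\widetilde JB\|_\diamond\le C_0\|B\|$, and (4.3) follows by duality. □

### 4.2. *One dual vector*

Under the componentwise constraint alone, the best test matrix for $M_v$ would copy the signs of its entries. Such a matrix can have a large spectral norm. We apply instead a bounded smooth function to the entries of a doubly centred, reweighted version of $M_v$.

**Lemma 5** (Expected support function) *For every $v$, we have $\mathbb E\|M_v\|_K\ge c_1\|v\|_*$.*

*Proof* Let $(\sigma_k)$ attain the maximum in (4.1). Write $v_k=\|v_k\|\theta_k$ with $\theta_k$ a unit vector. The vector $\alpha^{(k)}=\sqrt n\,U^T\theta_k$ has entries bounded by $\Lambda$. Let $Y^{(k)}$ and $Z^{(k)}$ be the centred versions of the matrices
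$$(\alpha^{(k)}\circ g^{(k)})\,h^{(k)T}\qquad\text{and}\qquad(\alpha^{(k)}\circ\widetilde g^{(k)})\,\widetilde h^{(k)T}.$$
Then $M_v=n^{-1/2}\sum_k\|v_k\|Y^{(k)}$. For a constant $\tau\in(0,1]$ to be chosen, define
$$S=\sum_k\sigma_kZ^{(k)},\qquad T_{ij}=n^{-1/2}\omega_{ij}\sin(\tau S_{ij}).$$

*Step 1: $Y^{(k)}$ and $Z^{(k)}$ are correlated.* We have $\mathbb E\,Y^{(k)}_{ij}Z^{(k)}_{ij}=(\alpha_i^{(k)})^2\operatorname{Cov}(g_ih_j,\widetilde g_i\widetilde h_j)$. The last covariance equals
$$\operatorname{Var}(g_i)\operatorname{Var}(h_j)+\operatorname{Cov}(\widetilde g_i^2,\widetilde h_j^2)-\operatorname{Cov}(\widetilde g_i,\widetilde h_j)^2+\bar g_i\operatorname{Cov}(\widetilde g_i,\widetilde h_j^2)+\bar h_j\operatorname{Cov}(\widetilde g_i^2,\widetilde h_j).$$

Let $s,t\in\{1,2\}$. Since $g$ has bounded entries, the vector $(\widetilde g_i^s)_i$ is a $C$-Lipschitz function of $\xi$. By Lemma 1(b), its inner product with any unit vector has variance at most $C$. Also $\mathbb E\widetilde h_j^4\le C$. By the Cauchy–Schwarz inequality, the vector $(\operatorname{Cov}(\widetilde g_i^s,\widetilde h_j^t))_i$ therefore has Euclidean norm at most $C$, and $\ell_1$ norm at most $C\sqrt n$.

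Using $\sum_j(1+|\bar h_j|)\le Cn$ and (3.1), we obtain
$$\sum_{i,j}\omega_{ij}\,\mathbb E\,Y_{ij}^{(k)}Z_{ij}^{(k)}\ge n^2/\Lambda-Cn^{3/2}. \tag{4.4}$$

*Step 2: $M_v$ and $T$ are correlated.* Fix $i,j,k$, and write $Y=Y^{(k)}_{ij}$, $Z=Z_{ij}^{(k)}$ and $S_{ij}=S'+\sigma_kZ$. The variable $S'$ is independent of $(Y,Z)$. Moreover, $\mathbb EY=0$, $\|Y\|_{L^2}\le C(1+|\bar h_j|)$, $\|Z\|_{L^4}\le C$ and $\mathbb ES'^2\le C$. Taylor's formula and $\sigma_k\le n^{-1/2}$ give
$$\begin{aligned}\mathbb E\,Y\sin(\tau S_{ij})&=\tau\sigma_k\,\mathbb E(YZ)\,\mathbb E\cos(\tau S')+O\big(\tau^2\sigma_k^2\,\mathbb E|Y|Z^2\big)\\&=\tau\sigma_k\Big(\mathbb E(YZ)+O\big((\tau^2+n^{-1/2})(1+|\bar h_j|)\big)\Big).\end{aligned}$$
We sum these identities and use (4.4). For a small enough constant $\tau$ and large $n$,
$$\mathbb E\langle M_v,T\rangle\ge\tau n\sum_k\sigma_k\|v_k\|\Big(\frac1\Lambda-C\tau^2-\frac C{\sqrt n}\Big)\ge\frac\tau{2\Lambda}\|v\|_*. \tag{4.5}$$

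*Step 3: a modification of $T$ lies in a multiple of $K$.* Let $G$ and $H$ be the $n\times m$ matrices with columns $\alpha^{(k)}\circ\widetilde g^{(k)}$ and $\widetilde h^{(k)}$. They are $C$-Lipschitz functions of $\Xi$ for the Frobenius norm. With $\Sigma=\operatorname{diag}(\sigma_k)$, the matrix $S$ is $G\Sigma H^T$ minus its mean.

For a unit vector $z$, the variable $\|\Sigma G^Tz\|$ has mean at most $C$ and is $Cn^{-1/2}$-Lipschitz. The same holds for $H$. By Lemma 1(a) and a $1/2$-net of the sphere, the set
$$\mathcal G=\{\Xi:\ \|G\Sigma\|\le C,\ \|H\Sigma\|\le C\}$$
has probability at least $1-e^{-n}$. At two points $\Xi_1,\Xi_2$ of $\mathcal G$ we have
$$\|S_1-S_2\|_F=\big\|(G_1-G_2)(H_1\Sigma)^T+G_2\Sigma(H_1-H_2)^T\big\|_F\le C\|\Xi_1-\Xi_2\|.$$
Hence $T$ is $Cn^{-1/2}$-Lipschitz on $\mathcal G$.

Extend $T|_{\mathcal G}$ to the whole space with the same Lipschitz constant, by Kirszbraun's theorem, and project the result onto the box $\{|B_{ij}|\le\omega_{ij}/\sqrt n\}$. This gives a $Cn^{-1/2}$-Lipschitz map $T^\circ$ that equals $T$ on $\mathcal G$. Put $B=T^\circ-\mathbb ET^\circ$, so that $|B_{ij}|\le2\omega_{ij}/\sqrt n$.

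By Lemma 2(b), $\|B\|\le C$ with probability at least $1-e^{-n}$. The vector $B\bar h$ is centred and $C$-Lipschitz, so its entries have bounded fourth moments. Thus $\|B\bar h\|_4$ is $C$-Lipschitz with mean at most $Cn^{1/4}$. By Lemma 1(a), we conclude that $B\in C_1K$ with probability at least $1-2e^{-\sqrt n}$.

*Step 4: conclusion.* Since $M_v$ is centred, $\mathbb E\langle M_v,B\rangle=\mathbb E\langle M_v,T^\circ\rangle$. The matrices $T$, $T^\circ$ and $B$ always have norm at most $2\sqrt n$. By (4.2) and $m\le n^2$, their inner products with $M_v$ are at most $Cn\|v\|_*$ in absolute value. Discarding the exceptional events of Step 3 therefore gives
$$C_1\,\mathbb E\|M_v\|_K\ge\mathbb E\langle M_v,T\rangle-Cne^{-\sqrt n}\|v\|_*.$$
The result follows from (4.5). □

### 4.3. *All dual vectors*

A direct union bound is not enough. A net of the dual sphere has exponentially many points in $m$, whereas for a sparse $v$ concentration only gives a failure probability $e^{-cn}$. We therefore split $v$ into three ranges of magnitude.

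**Lemma 6** (Solution of the linearized problem) *If $m\le cn^2$, then with probability at least $1-Ce^{-cn}$,*
$$J(K)\supseteq\{r:\|r\|_\diamond\le c_2\}.$$

*Proof* By convexity, it suffices to prove that $\|J^Tv\|_K\ge c_2$ whenever $\|v\|_*=1$. We have $J^Tv=X+M_v$, where $X=\mathbb EJ^Tv$ depends only on $\sum_kv_k$, and linearly. So $X$ lies in a fixed space $\mathcal E$ of dimension at most $q$.

*Step 1: a bound that allows shifts.* Fix $w\neq0$ and a matrix $X'$. The expectation $\mathbb E\|X'+M_w\|_K$ is at least $\|X'\|_K$ by Jensen's inequality, and at least $\mathbb E\|M_w\|_K-\|X'\|_K$ by the triangle inequality. By Lemma 5 it is therefore at least $c_1\|w\|_*/2$.

By Lemma 4, $\|X'+M_w\|_K$ is a $C\|w\|$-Lipschitz function of $\Xi$. Hence
$$\Pr\Big(\|X'+M_w\|_K\le\frac{c_1}4\|w\|_*\Big)\le\exp\Big(-c\,\frac{\|w\|_*^2}{\|w\|^2}\Big). \tag{4.6}$$
By conditioning, this also holds if $X'$ depends on the inputs outside the support of $w$. From $\|w\|^2\le\|w\|_*\|w\|_\diamond$ we get
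$$\frac{\|w\|_*^2}{\|w\|^2}\ge\min\Big\{n^2,\ \frac{\sqrt n\,\|w\|_*}{\max_k\|w_k\|}\Big\}. \tag{4.7}$$

*Step 2: splitting.* Let $\|v\|_*=1$. Put $t_j=n^{-(j+1)/2}$ for $j=0,1,2$, and $t_3=0$. If $s\ge1$ blocks of $v$ have norm larger than $t$, then (4.1) gives $t\min(s\sqrt n,n\sqrt s)<1$. Thus no block exceeds $t_0$, fewer than $\sqrt n$ blocks exceed $t_1$, and fewer than $n$ exceed $t_2$.

Let $w^j$ retain the blocks with $t_{j+1}<\|v_k\|\le t_j$. Then $v=w^0+w^1+w^2$, and $w^0+\dots+w^j$ has at most $s_j$ nonzero blocks, where $(s_0,s_1,s_2)=(\sqrt n,n,m)$.

Let $\kappa\in(0,1)$ be a constant, to be fixed in Step 4 in terms of $c_1$ and $C_0$ only. Choose $j$ to maximize $\kappa^{-j}\|w^j\|_*$. Write $v=v'+w+v''$, with $v'=\sum_{i<j}w^i$, $w=w^j$ and $v''=\sum_{i>j}w^i$. The choice of $j$ gives
$$\|w\|_*\ge\kappa^2/3,\qquad\|v''\|_*\le2\kappa\|w\|_*. \tag{4.8}$$

*Step 3: nets.* For each $j$, and each pair of disjoint sets $P',P\subseteq\{1,\dots,m\}$ of total size at most $s_j$, choose $\kappa^3$-nets inside the following sets:

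- the $X\in\mathcal E$ with $\|X\|_K\le2C_0$, for the seminorm $\|\cdot\|_K$;
- the $v'$ supported on $P'$ with $\|v'\|_*\le1$, for the norm $\|\cdot\|_*$;
- the $w$ supported on $P$ with $\kappa^2/3\le\|w\|_*\le1$ and $\max_k\|w_k\|\le t_j$, for the norm $\|\cdot\|_*$.

There are at most $(m+1)^{2s_j}$ pairs $(P',P)$, and never more than $3^m$. By Lemma 2(a), the logarithm of the number of triples $(X_0,v_0',w_0)$ of net points is at most $C\sqrt n\log n$, $Cn\log n$ and $Cm$, for $j=0,1,2$ respectively.

By (4.6) and (4.7), a given triple violates
$$\|X_0+M_{v_0'}+M_{w_0}\|_K\ge\frac{c_1}4\|w_0\|_* \tag{4.9}$$
with probability at most $e^{-cn}$, $e^{-cn^{3/2}}$ and $e^{-cn^2}$ respectively. If $m/n^2$ is below a small enough constant, then with probability at least $1-Ce^{-cn}$ all the triples satisfy (4.9), and (4.3) holds.

*Step 4: approximation.* We work on this event. If $\|X\|_K>2C_0$, then $\|J^Tv\|_K\ge C_0$ by (4.3). Otherwise we approximate $(X,v',w)$ by a triple of net points. Using (4.3), (4.8) and (4.9),
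$$\|J^Tv\|_K\ge\frac{c_1}4(\|w\|_*-\kappa^3)-(1+2C_0)\kappa^3-2C_0\kappa\|w\|_*.$$
Since $\kappa^3\le3\kappa\|w\|_*$, a small enough $\kappa$ makes the right-hand side at least $c_1\|w\|_*/8\ge c_1\kappa^2/24$. □

### 4.4. *Nonlinear remainder*

When $m$ is of order $n^2$, the bound (4.2) makes the remainder negligible only for $\|B\|\ll n^{-1/2}$. The next lemma shows that its fluctuations remain negligible up to a constant size.

**Lemma 7** (Remainder) *With probability at least $1-Ce^{-n}$, every $B$ with $\nu(B)\le1$ satisfies $\|\widetilde R(B)\|_\diamond\le C\nu(B)^{5/4}$.*

*Proof* Fix $B$ with $\nu(B)\le\varepsilon\le1$, and a unit vector $\theta$. We first show that $F=\theta^TR_B(h)$ satisfies
$$\|\widetilde F\|_{\psi_2}\le C\varepsilon^{3/2}. \tag{4.10}$$
With $a=U^T\theta$, $z=Wh$ and $t=Bh$, the gradient of $F$ with respect to $h$ is
$$B^T\big(a\circ(\phi'(z+t)-\phi'(z))\big)+W^T\big(a\circ(\phi'(z+t)-\phi'(z)-\phi''(z)\circ t)\big).$$
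Hence
$$\|\nabla_\xi F\|\le C(\varepsilon^2+\Gamma),\qquad\Gamma=n^{-1/2}\big\|(\min(t_i^2,|t_i|))_i\big\|.$$
The variable $\Gamma$ is $C\varepsilon n^{-1/2}$-Lipschitz. The rows of $B$ have norm at most $\varepsilon$, so
$$\mathbb E\Gamma^2\le\frac8n\big(\|B\bar h\|_4^4+\mathbb E\|B\widetilde h\|_4^4\big)\le C\varepsilon^4.$$
Applying Lemma 1(b) to $\Gamma$ and then to $F$ gives
$$\|\widetilde F\|_{L^s}\le C\sqrt s\,\big(\varepsilon^2+\varepsilon\sqrt{s/n}\big).$$
For $s\le\varepsilon n$, this is at most $C\sqrt s\,\varepsilon^{3/2}$. For $s>\varepsilon n$, (4.2) gives $|\widetilde F|\le C\varepsilon^2\sqrt n\le C\sqrt s\,\varepsilon^{3/2}$. This proves (4.10).

Consider now the process $Z_{v,B}=\langle v,\widetilde R(B)\rangle$, indexed by $\|v\|\le1$ and $\nu(B)\le\varepsilon$. By (4.10), Lemma 4 and independence,
$$\|Z_{v,B}-Z_{v',B'}\|_{\psi_2}\le C\varepsilon^{3/2}\|v-v'\|+C\min\{\nu(B-B'),\varepsilon^{3/2}\}.$$
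The right-hand side is a metric of diameter at most $C\varepsilon^{3/2}$, with covering numbers $\mathcal N(t)\le(C/t)^{qm+n^2}$. By Lemma 2(c) with $\lambda=n$, with probability at least $1-2e^{-n^2}$,
$$\sup_{\nu(B)\le\varepsilon}\|\widetilde R(B)\|\le Cn\varepsilon^{3/2}\sqrt{\log(e/\varepsilon)}\le Cn\varepsilon^{5/4}.$$
Each block of $\widetilde R(B)$ has norm at most $C\sqrt n\,\varepsilon^2$, so $\|\widetilde R(B)\|_\diamond\le C\varepsilon^{5/4}$.

A union bound over the dyadic $\varepsilon\in[1/n,1]$ covers all $B$ with $\nu(B)\ge1/n$. For $\nu(B)<1/n$, (4.2) directly gives $\|\widetilde R(B)\|_\diamond\le C\sqrt n\,\nu(B)^2\le C\nu(B)^{3/2}$. □

### 4.5. *Exact problem*

We can now solve the nonlinear equations, which gives our main result.

**Theorem 1** (One perturbation for all inputs) *Assume Model 1 and $m\le cn^2$. With probability at least $1-Ce^{-cn}$ over the inputs, the following holds for every $r$ with $\|r\|_\diamond\le c$. There exist $\Delta W$ and $\beta\in\mathbb R^q$ such that*
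$$A_p\,\phi\big((W+\Delta W)h^{(k)}\big)+\beta=f_A(x_k)+r_k,\qquad k=1,\dots,m,$$
*with*
$$|\Delta W|\le C\|r\|_\diamond|W|,\qquad\|\Delta W\|\le C\|r\|_\diamond\|W\|,\qquad\|\beta\|\le C\sqrt n\,\|r\|_\diamond^2.$$
*One can take $\beta=0$ in each of the following cases:*

(a) $\|r\|_\diamond\le c\sqrt{n/m}$;

(b) *$\phi$ is odd and $h$ has the same distribution as $-h$.*

*Proof* We work on the events of Lemmas 6 and 7, and put $\varepsilon=2\|r\|_\diamond/c_2$. If $\|r\|_\diamond$ is below a small enough constant, every $B\in\varepsilon K$ satisfies
$$\|r-\widetilde R(B)\|_\diamond\le c_2\varepsilon/2+C\varepsilon^{5/4}\le\tfrac34c_2\varepsilon.$$
By Lemma 6, the set
$$\mathcal S(B)=\{B'\in\varepsilon K:\ JB'=r-\widetilde R(B)\}$$
is nonempty. It is convex, and $\mathcal S$ has a closed graph on the compact convex set $\varepsilon K$. Kakutani's fixed point theorem [4] provides $B\in\mathcal S(B)$, that is, $JB+\widetilde R(B)=r$.

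Take $\Delta W=B$, and let $-\beta$ be the mean of $R_B(h)$ over a fresh input. The bounds follow from the definition of $K$, from $\|W\|\ge c$ and from (4.2).

In case (b), $R_B$ is an odd function of $h$, so $\beta=0$. In case (a), (4.2) gives
$$\|R(B)-\widetilde R(B)\|_\diamond\le C\varepsilon^2\max(1,\sqrt{m/n})\le c_2\varepsilon/4$$
for $B\in\varepsilon K$. The same argument then applies with $R$ in place of $\widetilde R$. □

The event in Theorem 1 does not depend on $r$. The errors may therefore depend on the inputs in any way, and may come from any layer, rounding mode or order of summation. In cases (a) and (b), the theorem says that $\eta_m\le C\|r\|_\diamond$, where $r_k=\widehat f_k-f_A(x_k)$.

The theorem also covers errors much larger than rounding errors. Let $n^{-1/2}\le\varepsilon\le c$. Up to the offset $\beta$, one can prescribe arbitrary output changes of norm at most $1$ on $\varepsilon^2n^2$ inputs, while moving no weight by more than a fraction $C\varepsilon$ of its value.

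## 5. Rounding error analysis for many inputs

We now apply Theorem 1 to rounding errors, first in the worst case (section 5.1) and then under mean independence (section 5.2). Section 5.3 proves lower bounds, and section 5.4 compares the results.

### 5.1. *Deterministic rounding errors*

Assume Models 2 and 3. Let $Q_l$ be the exact map from layer $l$ to the output, so that $Q_0=f_A$ and $Q_p$ is the identity. Since $\|s\circ t\|\le\|s\|\|t\|$, the first and second derivatives of $Q_l$ have norm at most $C$. The error telescopes as
$$\widehat y_p-f_A(x)=\sum_{l=0}^p\big[Q_l(\widehat y_l)-Q_l(\check y_l)\big]+\sum_{l=1}^p\big[Q_l(\check y_l)-Q_l(\phi_l(A_l\widehat y_{l-1}))\big]. \tag{5.1}$$
Each term of the second sum has norm at most $C\|E_l\|_F\|\widehat y_{l-1}\|\le Cn\gamma$. Each term of the first has norm at most $Cu\|\check y_l\|$, where $\|\check y_l\|\le C\sqrt n$ for $l<p$ and $\|\check y_p\|\le C(\sqrt n+n\gamma)$. Therefore
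$$\|\widehat y_p-f_A(x)\|\le C(n\gamma+\sqrt n\,u), \tag{5.2}$$
and the same bound holds for $\check y_p-f_A(x)$.

**Theorem 2** (Uniform bound for deterministic rounding errors) *Assume Models 1 and 2 and $m\le cn^2$. Suppose that*
$$\varepsilon_0=\big(\gamma+u/\sqrt n\big)\sqrt{m+n}\le c\sqrt{n/(m+n)}.$$
*With probability at least $1-Ce^{-cn}$ over the inputs, every evaluation that satisfies Model 3 has $\eta_m\le C\varepsilon_0$.*

*Proof* By (5.2), $\|r\|_\diamond\le C\varepsilon_0$. Case (a) of Theorem 1 applies. □

### 5.2. *Probabilistic rounding errors*

**Theorem 3** (Uniform bound for probabilistic rounding errors) *Assume Models 1 to 4, $nu\le1$, $n\gamma\le u$ and $m\le cn^2$. With probability at least $1-C/n$,*
$$\eta_m\le Cu\,\frac{\sqrt{m+n\log n}}n.$$

*Proof* The second sum in (5.1) has norm at most $Cu$. For $l<p$, Taylor's formula gives
$$Q_l(\widehat y_l)-Q_l(\check y_l)=Q_l'(\check y_l)(\delta_l\circ\check y_l)+O(nu^2).$$
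Given $\check y_l$, each coordinate of the linear term is a sum of martingale differences. The entries of $\check y_l$ are bounded and $\|Q_l'\|\le C$, so these differences have bounds whose squares add up to at most $Cu^2$. By the Azuma–Hoeffding inequality, each coordinate has subgaussian norm at most $Cu$.

The term $l=p$ is at most $Cu(\|f_A(x)\|+1)$. It also has subgaussian norm at most $Cu$, by Lemma 1 and $\|\mathbb Ef_A(x)\|\le\Lambda$.

The errors $r_k$ are thus independent and satisfy $\mathbb E\exp(\|r_k\|^2/Cu^2)\le2$. By Markov's inequality and a union bound, with probability at least $1-C/n$,
$$\|r\|^2\le Cu^2(m+n),\qquad\max_k\|r_k\|^2\le Cu^2\log n.$$
Hence $\|r\|_\diamond\le Cu\sqrt{m+n\log n}/n\le C/n$. For large $n$, case (a) of Theorem 1 applies. □

### 5.3. *Lower bounds for every algorithm*

A network that explains the computed outputs must take floating-point values at all $m$ inputs. We show that, on a fresh input, it is at distance of order $u$ from $\mathbb F$ on average. It must therefore overfit the sample, which is impossible in too small a neighbourhood of $A$.

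Define the $1$-Lipschitz function $\ell(t)=\min\{\operatorname{dist}(t,\mathbb F),u\}$.

**Lemma 8** (Distance to the floating-point numbers) *Let $F$ be an $L$-Lipschitz function of $\xi$ with standard deviation at least $s>0$. Then $\mathbb E\,\ell(F)\ge c(L,s)\,u$.*

*Proof* For $0<\kappa\le1/2$, let $O$ be the open set of points at distance less than $\kappa^2u$ from $\mathbb F$. The elements of $\mathbb F$ in $(-\kappa,\kappa)$ contribute measure at most $4\kappa$ to $O$. The others are $\kappa u$-separated, by (3.2). Hence an interval of length $b$ meets $O$ in measure at most $6\kappa(1+b)$.

Let $\psi(t)=\int_{\bar F}^t\mathbf 1_{\mathbb R\setminus O}$. Then $|\psi(F)-\widetilde F|\le6\kappa(1+|\widetilde F|)$. For $\kappa=s/(12(1+L))$, the standard deviation of $\psi(F)$ is therefore at least $s/2$.

The function $\psi(F)$ is $L$-Lipschitz, and it is locally constant where $F\in O$. By Lemma 1(b), $s^2/4\le L^2\Pr(F\notin O)$. It follows that $\mathbb E\,\ell(F)\ge\kappa^2us^2/(4L^2)$. □

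**Theorem 4** (Lower bound for every algorithm) *Assume Model 2. With probability at least $1-e^{-cm}$ over the inputs, every choice of outputs $\widehat f_1,\dots,\widehat f_m\in\mathbb F^q$ has*
$$\eta_m\ge c\min\Big\{\frac{u\sqrt m}n,\ \sqrt{\frac u{n\mu}}\Big\}.$$

*Proof* Let $\rho=c_0\min\{u\sqrt{m/n},\sqrt{u/\mu}\}$, with a small constant $c_0\le1$. Let $F_\Delta$ be the first output of the network $A+\Delta A$. Consider the class of all $F_\Delta$ with $\max_l\|\Delta A_l\|_F\le\rho$. Since $\rho\le1$, they are all $C$-Lipschitz functions of $\xi$.

Put $D(x)=\sum_l\|\Delta A_ly_{l-1}\|$, where $y_l$ are the unperturbed layers. Let $e_l$ be the change in layer $l$, and let $\dot e_l$ be its part that is linear in $\Delta A$. The argument of $\phi_l$ changes by $A_le_{l-1}+\Delta A_ly_{l-1}+\Delta A_le_{l-1}$. By induction $\|e_l\|\le CD$, and then
$$\|e_l-\dot e_l\|\le C\big(\|e_{l-1}-\dot e_{l-1}\|+\rho D+D^2\big).$$
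Consequently,
$$|F_\Delta-F_0|\le CD,\qquad|F_\Delta-F_0-\langle\nabla_AF_0,\Delta A\rangle|\le C(\rho^2+D^2), \tag{5.3}$$
and $\|\nabla_AF_0\|_F\le C\sqrt n$.

By Lemma 1(b), $\|\mathbb E\,y_ly_l^T\|\le C\mu$ for $l<p$, so $\mathbb ED^2\le C\rho^2\mu\le Cc_0^2$. For small $c_0$, each $F_\Delta$ thus has standard deviation at least $\Lambda^{-1/2}/2$. Lemma 8 gives $\mathbb E\,\ell(F_\Delta)\ge c_3u$, with $c_3$ independent of $c_0$.

Let $H_l$ be the matrix with columns $y_l^{(1)},\dots,y_l^{(m)}$. Applying Lemma 2(b) to $\widetilde H_l$ and integrating the tail gives $\mathbb E\|H_l\|^2\le C(m\mu+n)$. Also, $\sum_kD(x_k)^2\le C\rho^2\sum_{l<p}\|H_l\|^2$ throughout the class. Since $\mathbb E\sum_ks_kF_0(x_k)=0$, (5.3) yields
$$\frac1m\,\mathbb E\sup_\Delta\sum_ks_kF_\Delta(x_k)\le C\rho\sqrt{\frac nm}+C\rho^2\Big(\mu+\frac nm\Big)\le Cc_0u.$$

Choose $c_0$ so that this is at most $c_3u/6$, and apply Lemma 3 with $t=c_3/3$. With probability at least $1-e^{-cm}$, every $F_\Delta$ in the class has $\sum_k\ell(F_\Delta(x_k))>0$. None of them then takes values in $\mathbb F$ at all the inputs.

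Finally, $|\Delta A_l|\le\varepsilon|A_l|$ implies $\|\Delta A_l\|_F\le\varepsilon\Lambda\sqrt n$. Hence $\eta_m\ge\rho/(\Lambda\sqrt n)$. □

Beyond $N$ inputs, no perturbation of any size suffices. The proof is a dimension count of the kind used by Sontag [18] for shattering.

**Theorem 5** (No explanation beyond $N$ inputs) *Assume that the activations are real analytic on $\mathbb R$, that $x$ has a density, and that $m>N$. Almost surely, every network of the given architecture whose outputs at $x_1,\dots,x_m$ lie in $\mathbb F^q$ is a constant function. In particular, $\eta_m=\infty$ unless $\widehat f_1=\dots=\widehat f_m$.*

*Proof* Let $F_{A'}$ be one output of the network with weights $A'\in\mathbb R^N$. Suppose that it is nonconstant and that $F_{A'}(x_k)=b_k\in\mathbb F$ for all $k$. By analyticity, $F_{A'}-b_k$ vanishes to finite order at $x_k$. So there is a multi-index $\alpha_k$ such that
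$$\partial_x^{\alpha_k}(F_{A'}-b_k)(x_k)=0,\qquad\nabla_x\partial_x^{\alpha_k}F_{A'}(x_k)\ne0.$$

Fix $(b_k)$ and $(\alpha_k)$. The $k$-th equation involves no input other than $x_k$, so the $m$ equations have independent differentials. These conditions thus define a submanifold of dimension $N+mn_0-m<mn_0$ in the space of $(A',x_1,\dots,x_m)$. Its projection onto the inputs has measure zero. There are only countably many choices of the output, of $(b_k)$ and of $(\alpha_k)$. □

### 5.4. *Summary and discussion*

TABLE 1 *Bounds on the uniform backward error, up to constants.*

| | Assumptions | Inputs | $\eta_m$ |
|---|---|---|---|
| Theorem 2 | Models 1–3, $\varepsilon_0\le c\sqrt{n/(m+n)}$ | $m\le cn^2$ | $\lesssim(\gamma+u/\sqrt n)\sqrt{m+n}$ |
| Theorem 3 | Models 1–4, $nu\le1$, $n\gamma\le u$ | $m\le cn^2$ | $\lesssim u\sqrt{m+n\log n}/n$ |
| Theorem 4 | Model 2, $n\mu u\le1$, any algorithm | $m\le n^2$ | $\gtrsim u\sqrt m/n$ |
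| Theorem 5 | Analytic activations, input density, outputs not all equal | $m>N$ | $\infty$ |

Models 1 and 2 together imply $cn^2\le N\le Cn^2$. The second and third rows of Table 1 therefore give (1.1).

**Corollary 1** (Square-root law) *Assume Models 1 to 4, $n\mu u\le1$, $n\gamma\le u$ and $n\log n\le m\le cN$. With probability at least $1-C/n$,*
$$c\,u\sqrt{m/N}\le\eta_m\le C\,u\sqrt{m/N}.$$

In this setting, a test set of up to $cN$ inputs is processed exactly as by one real network whose weights differ from the stored ones by $O(u)$ in relative terms. The upper bound perturbs a single layer, whereas the lower bound allows all of them to move. At bounded depth, spreading the perturbation over the layers thus gains at most a constant factor. The same is true of using a more accurate algorithm, even one that returns correctly rounded outputs.

## 6. Application to random neural networks

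We now verify the models for tanh networks with the scaling of Glorot and Bengio [11], which is also used in the experiments of [1]. We allow a general distribution of weights, so that they can be floating-point numbers. In this section, constants depend on $p$, $q$ and $\Lambda_0$.

**Theorem 6** (Random tanh networks) *Fix $p\ge2$, $q$ and $\Lambda_0$. Let $n_0=\dots=n_{p-1}=n$, let the hidden activations be $\tanh$, and let $x$ be uniform on $[-1,1]^n$. Let the entries of the matrices $\sqrt n\,A_l$ be independent copies of a symmetric variable with variance at least $1/\Lambda_0$ and subgaussian norm at most $\Lambda_0$.*

*With probability at least $1-Ce^{-cn}$ over the weights, Models 1 and 2 hold with $\Lambda\le C$ and $\mu=1$, and case (b) of Theorem 1 applies.*

*For such weights, assume Models 3 and 4, $nu\le1$ and $n\gamma\le u$. For each $m$, with probability at least $1-C/n$,*
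$$\eta_m\asymp u\sqrt{m/N}\quad\text{if }\ n\log n\le m\le cN,\qquad\qquad\eta_m=\infty\quad\text{if }\ m>N.$$

*Proof* Each statement about the weights below fails with probability at most $Ce^{-cn}$.

All the matrices have norm at most $C$ [19, Theorem 4.4.5]. The input can be written entrywise as $2\Phi(\xi)-1$. Hence each layer is a $C$-Lipschitz function of $\xi$ with a symmetric distribution. This gives $\mu=1$, case (b), and all the requirements of the models except (3.1) and the bound on the output variance.

Let $y$ be a fixed vector with $cn\le\|y\|^2\le n$, and let $l<p$. The entries of $A_ly$ are independent, with second moments at least $c$ and fourth moments at most $C$. By the Paley–Zygmund and Hoeffding inequalities, a fixed proportion of them exceed a positive constant in absolute value, except with probability $e^{-cn}$.

By induction, $\|y_l\|^2\ge cn$ for all $l<p$, except with probability $Ce^{-cn}$ over the weights and the input together. By Fubini's theorem and Markov's inequality, we may assume that the weights satisfy
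$$\mathbb E\|h\|^2\ge cn,\qquad\mathbb E\|Wh\|^2\ge\mathbb E\|y_{p-1}\|^2\ge cn,$$
where the expectations are over the input. The entries of $h$ and of $z=Wh$ are centred with variance at most $C$. So at least $cn$ entries of each vector have variance at least $c$.

For such an entry $z_i$, the Paley–Zygmund inequality gives $\Pr(|z_i|\ge2t)\ge c$ for some constant $t>0$. Symmetry and Lemma 1(c) give $\Pr(|z_i|\le t)\ge2\Phi(t/C)-1$. Since $\tanh'$ is a strictly decreasing function of the absolute value, $\operatorname{Var}(g_i)\ge c$.

By Hoeffding's inequality and a union bound over at most $4^n$ choices, the sum of $\min(1,\sqrt n|W_{ij}|)$ over any $cn$ rows and $cn$ columns is at least a constant times $n^2$. Hence the numbers
$$\pi_i=\frac1n\operatorname{Var}(g_i)\sum_j\min(1,\sqrt n|W_{ij}|)\operatorname{Var}(h_j)\in[0,1]$$
satisfy $\sum_i\pi_i\ge cn$. They are independent of $A_p$.

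The matrix in (3.1) is $\sum_{i\in I}\pi_ia_ia_i^T$. For a large enough constant $\Lambda$, its mean over $A_p$ is at least $c\,\mathrm{Id}_q$. Hoeffding's inequality for its $q^2$ entries then gives (3.1), after increasing $\Lambda$ if necessary.

The variance of the first output is the quadratic form of $\operatorname{Cov}(y_{p-1})$ at the first row of $A_p$. This covariance matrix has trace at least $cn$ and norm at most $C$. By the Hanson–Wright inequality [19, Theorem 6.2.1], the variance is at least $c$. Both models therefore hold.

The first estimate of $\eta_m$ is Corollary 1. For the second, the first exact output is symmetric, with variance at least $c$ and bounded fourth moment. With probability at least $1-2e^{-cm}$, it exceeds $c$ at one input and is below $-c$ at another. By (5.2), the errors are at most $C/\sqrt n$. The computed outputs are thus not all equal, and Theorem 5 applies. □

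## 7. Conclusion

We asked whether a network executed in floating-point arithmetic behaves as one nearby exact network. Under Model 1, and for small enough errors, it does so on a number of random inputs proportional to the number of weights in its last hidden layer. Under the further assumptions of Corollary 1, the distance to the closest such network has the exact order $u\sqrt{m/N}$, and no algorithm improves this order. For analytic networks and continuously distributed inputs, the interpretation fails once there are more inputs than weights.

Several questions remain open. The proof of Theorem 1 needs a smooth last hidden layer with comparable dimensions and a bounded number of outputs, so it does not cover ReLU in that layer. We have not tracked the dependence of the constants on $\Lambda$, and hence on the depth, nor treated the range $cN<m\le N$. The upper and lower bounds match only for $m\ge n\log n$, wide accumulators and $n\mu u\le1$. Finally, although the models do not require random weights, we have not measured the value of $\Lambda$ for trained networks.
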